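\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\uF}{\underline F}
\newcommand{\uX}{\underline X}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Limit theory and confidence limits for the effect of a rough temperature record in the presence of monotone thinning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we develop the large sample theory of least squares for a regression parameter when the nuisance trend is monotone and the covariate is a fixed function of the same argument, as in the ice accumulation model of Srivastava and Sengupta. The usual semiparametric information is zero in this situation. We show that the estimator is consistent for all monotone trends if and only if the covariate has unbounded variation. For a regular trend, we express its error as an explicit bias plus a Gaussian term. The covariate need not follow any stochastic model or scaling law, and the errors may be serially correlated. Apart from a degenerate case, the bias is negligible, and the percentile bootstrap is valid, if and only if the quadratic variation of the covariate diverges. We then construct a corrected estimator and a confidence interval that are valid on both sides of this threshold. For a covariate with unknown Hurst index $H\in(0,1)$ and effective sample size $N$, the interval has length of order $N^{-1/2+H/3}$. No larger exponent holds throughout the class of trends considered.
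\end{abstract}

\section{Introduction}\label{s1}

Deep ice cores record how the accumulation of Antarctic ice has responded to temperature over several glacial cycles. The record is indirect, because old layers have been thinned by an unknown amount. \citet{SS} proposed to write the logarithm of the apparent accumulation rate as $\log(1+\gamma_0x)+\log g_0(z)+\varepsilon$, where $x$ is temperature, $z$ is age and $g_0$ is an unknown decreasing function. They proved strong consistency of least squares under the hypothesis that the limiting criterion has a unique minimum. They also estimated an effect of about 6\% per degree, with bootstrap confidence limits supported by simulation. The rate of convergence, the limiting distribution and the validity of the confidence limits were left open.

These questions lie outside the existing theory of partly linear isotonic regression. \citet{Huang02} and \citet{Cheng} obtain root-$n$ asymptotic normality when the covariate has positive conditional variance given the argument of the trend. In an ice core, temperature and age are both functions of depth, so this variance is zero. If temperature is Lipschitz in depth, as \citet{SS} assume, and the slope of the trend is bounded away from zero, then any small change in $\gamma_0$ can be absorbed by another monotone trend. Information about $\gamma_0$ must therefore come from the roughness of the temperature record.

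Roughness plays a similar role in the literature on spatial confounding. \citet{DS} characterize when a slope between two Gaussian fields is consistently estimable, and \citet{BW} and \citet{Huang26} analyze generalized least squares and related linear methods. Those results concern random fields with a specified spectral behavior, and they do not cover isotonic fitting. The work of \citet{AH} and \citet{ZW} on monotone trends with dependent errors concerns the trend at a point, without a covariate. The scaling of paleoclimate records is itself under debate \citep{SD,RR}, so a useful theory should not depend on it.

In this article, we treat the covariate as an arbitrary fixed array, subject to one condition on its local oscillations. We find that its total variation decides whether least squares is consistent, while its quadratic variation decides whether least squares is correctly centered. To our knowledge, neither these criteria nor the limit law behind them are available in the literature.

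Section~\ref{s2} describes the model and the estimator. Section~\ref{s3} contains the consistency criterion and the main result, Theorem~\ref{thm2}. In Section~\ref{s4}, we determine when the usual confidence limits are valid, and construct limits that remain valid when those fail. Section~\ref{s5} specializes the results to covariates with a Hurst index and gives a lower bound. Section~\ref{s6} discusses their scope. The proofs are collected in the supplementary material.

\section{The model and the method}\label{s2}

We measure position $t\in[0,1]$ upward from the bottom of the core, so that the trend is non-decreasing. With $t_i=i/n$, the model is
\begin{equation}\label{model}
y_i=\phi(\gamma_0,x_i)+m(t_i)+\varepsilon_i,\qquad i=1,\ldots,n.
\end{equation}
The $x_i$ are non-random, may depend on $n$, and lie in a compact interval $\mathcal X$. The parameter $\gamma_0$ is interior to a compact interval $\Gamma$. The known function $\phi$ is three times continuously differentiable on $\Gamma\times\mathcal X$, with $\partial_\gamma\partial_x\phi>0$. The choice $\phi=\log(1+\gamma x)$ gives the model of \citet{SS}, and $\phi=\gamma x$ gives the partly linear model.

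The least squares estimator $\hat\gamma_n$ is any global minimizer over $\Gamma$ of
\[
Q_n(\gamma)=\min_{m_1\le\cdots\le m_n}\frac1n\sum_{i=1}^n\{y_i-\phi(\gamma,x_i)-m_i\}^2=\frac1n\sum_{i=1}^nr_i(\gamma)^2,
\]
where the $r_i(\gamma)$ are the residuals of the isotonic fit. We write $x_{(n)}$ for the step function equal to $x_i$ on $(t_{i-1},t_i]$, and put $U_\gamma(t)=\partial_\gamma\phi(\gamma,x_{(n)}(t))$.

The errors enter through an effective sample size $N$.

\begin{assumption}\label{A1}
The second moments of the errors are bounded, and there is a sequence $N=N_n\to\infty$ with $N=O(n)$ such that the following hold.
\begin{enumerate}[(i)]
\item $E(n^{-1}\sum a_i\varepsilon_i)^2\le CN^{-1}n^{-1}\sum a_i^2$ for all real $a_1,\ldots,a_n$.
\item The errors can be defined jointly with standard Wiener processes $W_n$ so that, for every $\delta>0$,
\[
\max_{k\le n}\Big|\frac1n\sum_{i\le k}\varepsilon_i-N^{-1/2}W_n(t_k)\Big|=O_p(N^{-1+\delta}).
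\]
\end{enumerate}
\end{assumption}

Centered i.i.d.\ errors with variance $s^2$ and finite moments of all orders satisfy this assumption with $N=n/s^2$ \citep{KMT}. So does a stationary Gaussian sequence $\varepsilon_i=a_n\varepsilon_{i-1}+\zeta_i$ with $0\le a_n<1$ and variance $s_n^2$ bounded away from $0$ and $\infty$, provided that
\[
N=\frac{n(1-a_n)}{s_n^2(1+a_n)}\to\infty .
\]
Here (i) follows from the maximum of the spectral density. Part (ii) follows from $(1-a_n)\sum_{i\le k}\varepsilon_i=\sum_{i\le k}\zeta_i+a_n(\varepsilon_0-\varepsilon_k)$ and $\max_k|\varepsilon_k|=O_p(\sqrt{\log N})$. The Ornstein--Uhlenbeck errors of \citet{SS}, with parameters $\beta,\sigma$ and sampling interval $\rho_n$, are of this form, with $N\sim n\rho_n\beta^2/\sigma^2$.

\section{Consistency and asymptotic distribution}\label{s3}

The first result replaces the hypothesis of a unique minimum by a condition on the temperature record.

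\begin{theorem}\label{thm1}
Let Assumption~\ref{A1} hold, and let $x_i=x(t_i)$ for a continuous function $x$. If $x$ has unbounded variation, then $\hat\gamma_n\to\gamma_0$ in probability for every non-decreasing $m:[0,1]\to\mathbb R$. If $x$ has bounded variation, no estimator is consistent for all $\gamma_0$ and all continuous non-decreasing $m$.
\end{theorem}

For the distribution theory, we make an assumption on the trend and one on the covariate.

\begin{assumption}\label{A2}
The derivative $m'$ is positive on $[0,1]$ and H\"older continuous of some order $\nu\in(1/2,1]$.
\end{assumption}

The isotonic fit then has resolution $\ell=N^{-1/3}$. We measure the typical and the largest local variation of the covariate by
\[
d_n^2=\frac1\ell\iint_{|t-t'|\le\ell}\{x_{(n)}(t)-x_{(n)}(t')\}^2dt\,dt',\qquad
\omega_n(h)=\sup_{|t-t'|\le h}|x_{(n)}(t)-x_{(n)}(t')|.
\]

\begin{assumption}\label{A3}
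For some $\eta>0$,
\[
\frac{\omega_n(\ell)}{d_n}\Big\{\ell^{1/2}+\Big(\frac{\ell}{d_n}\Big)^{\nu}\Big\}+\frac{\omega_n(\ell^{3/2})}{d_n}=O(\ell^\eta).
\]
\end{assumption}

The three terms require, in turn, that no short stretch dominates the record, that the record is rougher than a Lipschitz function, and that it is smoother than white noise. For example, it suffices that $x_i=x(t_i)$ with $x$ H\"older of order $\alpha$, and that $d_n\ge\ell^{\alpha'}$ for some $\alpha'<\min\{3\alpha/2,(\alpha+\nu)/(1+\nu)\}$. The roughness may vary with depth and with scale.

The limit law involves one universal constant and two universal kernels. Let $W$ be a two-sided Wiener process and $X(u)=W(u)+u^2/2$. An underline denotes the greatest convex minorant. Put $\cR=X-\uX$, and call the components of $\{\cR>0\}$ \emph{faces}. The pair $(\cR(u),\uX'(u)-u)$ is stationary, since $X(u+\cdot)-X(u)$ differs from a copy of $X$ by a linear function of slope $u$. Let $\Lambda$ be the length of the face containing $0$, and define
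\[
\tau=E\cR(0)>0,\qquad p(h)=E\frac{(\Lambda-|h|)_+}{\Lambda^2},\qquad c(h)=\Cov\{\uX'(0),\uX'(h)\}.
\]
With $\ell_t=\{Nm'(t)^2\}^{-1/3}$, put
\[
I_n[\mathsf k]=\frac N2\int_0^1\!\!\int_0^1\{U_{\gamma_0}(t)-U_{\gamma_0}(t')\}^2\,\frac1{\ell_t}\mathsf k\Big(\frac{t'-t}{\ell_t}\Big)dt'\,dt,\qquad
I_n=I_n[p],\qquad\kappa_n=\frac{I_n[2p-c]}{I_n}.
\]
Finally, cut $[0,1]$ into $k_n=\lceil2/\ell\rceil$ equal cells, and let $\bar U_k$ be the average of $U_{\gamma_0}$ over the $k$th cell. With $g=(m')^{-1/3}$, put
\[
B_n=\sum_{k<k_n}g(k/k_n)(\bar U_{k+1}-\bar U_k),\qquad b_n=-\tau N^{1/3}I_n^{-1/2}B_n .
\]

\begin{theorem}\label{thm2}
Under Assumptions~\ref{A1}--\ref{A3}, we have the following.
\begin{enumerate}[(i)]
\item $I_n\asymp Nd_n^2$, and $\kappa_*\le\liminf\kappa_n\le\limsup\kappa_n\le1$ for a universal constant $\kappa_*>0$.
\item There are variables $Z_n$, converging in distribution to $N(0,1)$, such that
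\[
I_n^{1/2}(\hat\gamma_n-\gamma_0)=\kappa_n^{1/2}Z_n+\{1+o_p(1)\}\,b_n .
\]
\item $N\{Q_n(\gamma_0)-Q_n(\hat\gamma_n)\}=\{1+o_p(1)\}I_n(\hat\gamma_n-\gamma_0)^2+o_p(1)$.
\end{enumerate}
These conclusions persist when $\gamma_0$ and $m$ vary with $n$, provided that $\gamma_0$ stays away from the ends of $\Gamma$, $\min m'$ stays away from zero, and $m$ stays bounded in the H\"older space $C^{1+\nu}$.
\end{theorem}

For i.i.d.\ Gaussian errors with known variance, the left side of (iii) is twice the log likelihood ratio.

\section{Bootstrap and corrected confidence limits}\label{s4}

The ratio $q_n=d_n^2/\ell$ is the quadratic variation of the covariate at resolution $\ell$. It tends to $1$ for a standard Brownian path. Theorem~\ref{thm2}(i) gives
\begin{equation}\label{bq}
|b_n|\asymp|B_n|\,q_n^{-1/2}.
\end{equation}
When $x_i=x(t_i)$, the sum $B_n$ approximates the Riemann--Stieltjes integral
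\[
B=\int_0^1m'(t)^{-1/3}\,d\{\partial_\gamma\phi(\gamma_0,x(t))\}.
\]

Fix a nominal level $P(|Z|\le z_*)$, where $Z$ is standard normal. The \emph{likelihood ratio set} consists of the $\gamma$ with $N\{Q_n(\gamma)-Q_n(\hat\gamma_n)\}\le z_*^2$. The \emph{percentile interval} is the equal-tailed range of least squares estimates computed from the resamples
\[
y_i^*=\phi(\hat\gamma_n,x_i)+\tilde m(t_i)+\varepsilon_i^* .
\]
We allow any smoothed estimate $\tilde m$ that is bounded in $C^{1+\nu}$ and satisfies $\sup|\tilde m'-m'|\to0$ in probability. The $\varepsilon_i^*$ form a fitted Gaussian autoregression as in Section~\ref{s2}, whose effective sample size $N^*$ satisfies $N^*/N\to1$ in probability. This is an idealized form of the scheme of \citet{SS}, with consistently estimated nuisance quantities.

\begin{theorem}\label{thm3}
Let $x_i=x(t_i)$ with $x$ continuous, and let Assumptions~\ref{A1}--\ref{A3} hold with $\nu=1$.
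\begin{enumerate}[(i)]
\item If $q_n\to\infty$, the coverage of the percentile interval tends to the nominal level, and that of the likelihood ratio set is asymptotically at least nominal.
\item Suppose $B\ne0$. Then the coverage of the percentile interval tends to the nominal level only if $q_n\to\infty$. If $q_n\to0$, both coverages tend to zero.
\end{enumerate}
\end{theorem}

The bias comes from the slow movements of the covariate, while the information comes from the fast ones. This suggests removing the slow part from the estimating equation, as \citet{Speckman} did for the bias of partial splines found by \citet{Rice}. We propose the following steps.

\begin{enumerate}[(i)]
\item Choose indices $1=i_0<\cdots<i_K=n$, as equally spaced as possible. Subtract from the sequence $U_\gamma(t_i)$ its linear interpolant at these indices, and call the result $\tilde U_i(\gamma)$.
\item Compute $G_k(\gamma)=\sum_{i_{k-1}<i\le i_k}\tilde U_i(\gamma)r_i(\gamma)$ and $G=\sum_{k=1}^KG_k$.
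\item Let $\check\gamma_n$ be the zero of $G$ nearest to $\hat\gamma_n$, and put $\hat s^2=\sum_kG_k(\check\gamma_n)^2$.
\item Report the component of $\{\gamma:|G(\gamma)|\le z_*\hat s\}$ that contains $\check\gamma_n$.
\end{enumerate}
If $G$ has no zero, we report $\hat\gamma_n$ and $\Gamma$.

\begin{theorem}\label{thm4}
Let Assumptions~\ref{A1}--\ref{A3} hold, and suppose that, for some $\eta>0$,
\begin{equation}\label{Kcond}
\frac{1}{\ell^{1/2}K^\nu}+\frac{\omega_n(\ell)^2}{d_n^2}\Big(\frac1K+K\ell\Big)+\frac{K\ell^2}{d_n^2}\sum_{k=1}^K(x_{i_k}-x_{i_{k-1}})^2=O(\ell^\eta).
\end{equation}
Then $(I_n/\kappa_n)^{1/2}(\check\gamma_n-\gamma_0)\to N(0,1)$ in distribution. The reported interval has end points $\check\gamma_n\pm\{z_*+o_p(1)\}(\kappa_n/I_n)^{1/2}$, and its coverage tends to the nominal level. The last sentence of Theorem~\ref{thm2} applies here too.
\end{theorem}

Thus the correction removes the bias and leaves the variance of the Gaussian term unchanged. Once $K$ is chosen, it needs no estimate of the error correlation, the slope of the trend or the roughness of the covariate.

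\section{Covariates with a Hurst index}\label{s5}

We say that a function $x$ has \emph{index} $H\in(0,1)$ if it is H\"older continuous of every order below $H$, and the measures
\[
\mu_h(dt)=h^{-2H}\{x(t+h)-x(t)\}^2\,1_{[0,1-h]}(t)\,dt
\]
converge weakly, as $h\downarrow0$, to a finite nonzero measure $\mu$. Almost every fractional Brownian path has this property, with $\mu(dt)=dt$.\footnote{The variance of $\mu_h[0,t]$ is $O(h^\delta)$ for some $\delta>0$. The Borel--Cantelli lemma gives convergence along $h=j^{-2/\delta}$, and H\"older continuity covers the intermediate values of $h$.} Put
\[
A=\int\frac{\{\partial_\gamma\partial_x\phi(\gamma_0,x(t))\}^2}{m'(t)^{4H/3}}\mu(dt),\quad
i_H=\int_0^\infty h^{2H}p(h)\,dh,\quad
\kappa_H=2-\frac1{i_H}\int_0^\infty h^{2H}c(h)\,dh .
\]

\begin{cor}\label{cor1}
Let $x_i=x(t_i)$, where $x$ has index $H$, and let Assumptions~\ref{A1} and~\ref{A2} hold. Then $0<\kappa_H\le1$. With $v=\kappa_H/(i_HA)$ and $b=-\tau B/(i_HA)$, we have, in distribution,
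\begin{align*}
N^{1/2-H/3}(\hat\gamma_n-\gamma_0)&\to N(0,v)&&\text{if }H<1/2,\\
N^{1/3}(\hat\gamma_n-\gamma_0)&\to N(b,v)&&\text{if }H=1/2,\\
N^{2(1-H)/3}(\hat\gamma_n-\gamma_0)&\to b&&\text{if }H>1/2.
\end{align*}
If $K\asymp N^\vartheta$ with $1/(6\nu)<\vartheta<1/3$, then Theorem~\ref{thm4} applies for every $H\in(0,1)$, and $N^{1/2-H/3}(\check\gamma_n-\gamma_0)\to N(0,v)$.
\end{cor}

At the threshold, the combined effect of bias and variance can be evaluated exactly.

\begin{cor}\label{cor2}
Let $\phi=\gamma x$, and let $x$ be a standard Brownian motion independent of the errors. Under Assumptions~\ref{A1} and~\ref{A2}, the unconditional law of $N\{Q_n(\gamma_0)-Q_n(\hat\gamma_n)\}$ converges to $\frac52\chi_1^2$.
\end{cor}

The nominal 95\% likelihood ratio set then has limiting coverage of about 78\%. Our last result is a lower bound.

\begin{theorem}\label{thm5}
In the setting of Corollary~\ref{cor1}, let the errors be i.i.d.\ Gaussian. For every $\nu'\in(0,1]$ and $r>1/2-H/(2+2\nu')$, there are increasing functions $m_n$, with $m_n-m\to0$ in $C^{1+\nu'}$, such that the total variation distance between the laws of the data under $(\gamma_0,m)$ and $(\gamma_0+N^{-r},m_n)$ tends to zero.
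\end{theorem}

Letting $\nu'\downarrow1/2$ shows that no exponent above $1/2-H/3$ holds locally uniformly throughout Assumption~\ref{A2}. Taking $\nu'<1/2$ shows that the threshold $1/2$ in that assumption cannot be lowered. We do not claim optimality over the smaller class with a fixed $\nu>1/2$.

\section{Discussion}\label{s6}

Theorem~\ref{thm2} shows where the information in an ice core lies. It comes from temperature contrasts between depths too close for the monotone fit to resolve. The bias has a different source. The cumulative residuals of an isotonic fit are never negative, and their mean is proportional to $(m')^{-1/3}$. The normal equation integrates them against the increments of the covariate, which produces $B$. A percentile bootstrap adds this bias a second time.

The results have several limitations. They concern the joint least squares estimator and its correction, and not the further update based on a kernel smoothed trend that \citet{SS} report. The covariate is treated as fixed and correctly measured, so dependence between the dating errors and the temperature reconstruction is not addressed. The conclusions are asymptotic, and we have not examined their accuracy for the Vostok and Dome~C records.

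\section*{Supplementary material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

The use of strong approximation and localization for global functionals of isotonic estimators follows \citet{Durot} and \citet{KL}. The derivative formula in Lemma~\ref{lem1} is a continuous form of the one used by \citet{MW}. Throughout, $C$ and $c_0$ denote positive constants that may change from line to line.

\section{Proofs of the results}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Put $\Delta_\gamma=\phi(\gamma,x)-\phi(\gamma_0,x)$. For $\gamma\ne\gamma_0$, this is a bi-Lipschitz function of $x$, so it has bounded variation exactly when $x$ does. In that case $\Delta_\gamma=m_0-m_1$ with $m_0,m_1$ continuous and non-decreasing, and $(\gamma_0,m_0)$ and $(\gamma,m_1)$ give the same law.

Now let $x$ have unbounded variation. Use the inner product $n^{-1}\sum a_ia_i'$, and let $\Pi$ be the projection on the monotone cone. We first show that $\|\Pi\varepsilon\|=o_p(1)$. Since $\Pi$ is a contraction, setting the errors within distance $\delta$ of the ends to zero changes this norm by $O_p(\delta^{1/2})$. The modified cumulative sum diagram is flat near both ends and uniformly $O_p(N^{-1/2})$. Its minorant therefore has slopes $O_p(N^{-1/2}/\delta)$, which proves the claim.

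Let $\hat m$ be the fitted trend and $D=\|\Delta_{\hat\gamma_n}+\hat m-m\|$. By the least squares property and $\langle\varepsilon,\hat m\rangle\le\langle\Pi\varepsilon,\hat m\rangle$,
\[
\tfrac12D^2\le\int_\Gamma|\langle\varepsilon,U_\gamma\rangle|\,d\gamma+|\langle\varepsilon,m\rangle|+\|\Pi\varepsilon\|(D+C).
\]
Hence $D=o_p(1)$. Pass to a subsequence on which $D\to0$ almost surely, and let $\gamma_1$ be a limit point of $\hat\gamma_n$. The bounded function $m-\Delta_{\gamma_1}$ is an $L^2$ limit of monotone functions, so it agrees almost everywhere with a monotone function. The continuous function $\Delta_{\gamma_1}$ thus has bounded variation, and $\gamma_1=\gamma_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
We use Lemmas~\ref{lem1}--\ref{lem5} given below. All constants depend on $(\gamma_0,m)$ only through the bounds in the last sentence of the theorem, which therefore needs no separate proof.

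\emph{Notation.} Put $T=1/\ell$, $L=\log T$, $M=\omega_n(\ell)/d_n\ge2^{-1/2}$ and $\chi=\ell/d_n$. Assumption~\ref{A3} gives
\begin{equation}\label{small}
M(T^{-1/2}+\chi^\nu)=O(T^{-\eta}),\qquad\chi=O(T^{-\eta}),\qquad\eta\le1/2 .
\end{equation}
We write $a\preceq b$ for $|a|\le CL^Cb$, and call a quantity \emph{negligible} if it is $O(T^{-r})$ for every $r$.

Stretch $[0,1]$ to $[0,T]$, and regard all vectors indexed by $i$, including $(m(t_i))$, as step functions of $u=Tt$. Their steps have length $T/n=O(T^{-2})$. Put $a(u)=m'(u/T)$. The cells become $D_k=(u_{k-1},u_k]$, with a common length in $[1/3,1/2]$. For a step function $w$, let $\bar w_k$ be its mean on $D_k$, and let $o_k(w)$ be its $L^2$ distance from the constants on $D_k\cup D_{k+1}$. Put $\cE(w)=\sum o_k(w)^2$ and $\Delta w=w(u)-w(u')$. Chaining through adjacent cells and using the Cauchy--Schwarz inequality, we have, for $j\ge1$,
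\begin{equation}\label{chain}
c_0\,\cE(w)\le\iint_{|u-u'|\le1}(\Delta w)^2,\qquad\iint_{j-1\le|u-u'|\le j}(\Delta w)^2\le Cj^2\cE(w).
\end{equation}
Call $w$ \emph{admissible} if $\cE(w)\le CT$ and its oscillation is at most $CM$ on intervals of length $1$ and at most $CT^{-\eta}$ on intervals of length $T^{-1/2}$. By Assumption~\ref{A3}, $\psi(x_{(n)})/d_n$ is admissible for every Lipschitz function $\psi$.

Write $\gamma=\gamma_0+\chi\theta$, $w_\theta=U_\gamma/d_n$ and $\theta_*=T^{-\eta/2}/M$. A dot denotes the derivative in $\gamma$. Both $w_\theta$ and $\dot w_\theta$ are admissible, uniformly over $\gamma\in\Gamma$. With $W(u)=T^{1/2}W_n(u/T)$, define
\begin{gather*}
f_\theta=T\{m+\phi(\gamma_0,x)-\phi(\gamma,x)\},\qquad\partial_\theta f_\theta=-w_\theta,\\
F^n_\theta(u)=\int_0^u(f_\theta+T\varepsilon),\qquad F_\theta(u)=\int_0^uf_\theta+W(u).
\end{gather*}
Put $R_\theta=F_\theta-\uF_\theta$ and $S_\theta(w)=\int w\,dR_\theta$, and define $R^n_\theta$ and $S^n_\theta$ from $F^n_\theta$ in the same way. The isotonic fit is the slope of the minorant of the cumulative sum diagram. Therefore
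\begin{equation}\label{score}
S^n_\theta(w)=\frac{T^2}n\sum_iw(Tt_i)\,r_i(\gamma),\qquad\frac d{d\theta}NQ_n(\gamma)=-2S^n_\theta(w_\theta).
\end{equation}

Let $P_\theta$ be the projection that averages a function over each face of $F_\theta$. Its kernel $P_\theta(u,u')$ is the reciprocal length of the face if $u,u'$ share a face, and zero otherwise. The faces almost surely cover almost every point, because a Brownian path almost surely has no supporting line at a given interior time. Put
\[
J_\theta(w,w')=\langle w,w'-P_\theta w'\rangle=\frac12\iint\Delta w\,\Delta w'\,P_\theta(u,u').
\]
With $\mathsf k_a(h)=a^{2/3}\mathsf k(a^{2/3}h)$, define the non-random forms
\[
\cQ_{\mathsf k}(w,w')=\frac12\iint\Delta w\,\Delta w'\,\mathsf k_{a(u)}(u'-u).
\]
Then $\cJ:=\cQ_p(w_0,w_0)=\chi^2I_n$ and $\cQ_{2p-c}(w_0,w_0)=\kappa_n\cJ$. For $\mathsf k=p$ or $c$, Lemma~\ref{lem4} and \eqref{chain} give
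\begin{equation}\label{cont}
|\cQ_{\mathsf k}(w,w')|\le C\{\cE(w)\cE(w')\}^{1/2}.
\end{equation}

\emph{Part (i).} Since $p>0$ and $\partial_\gamma\partial_x\phi>0$, we have $\cJ\ge c_0T$. With \eqref{cont}, this gives $\cJ\asymp T$, that is, $I_n\asymp Nd_n^2$.

Let $\mathsf k$ be $c-p$ or $(2-\kappa_*)p-c$. By Lemma~\ref{lem4}, its Fourier transform satisfies $\hat{\mathsf k}(0)\ge\hat{\mathsf k}(\xi)$ for all $\xi$. For a step function $w$ on $\mathbb R$ with finitely many jumps, Plancherel's theorem gives
\[
\frac12\iint_{\mathbb R^2}(\Delta w)^2\mathsf k_a(u'-u)=\frac1{2\pi}\int\frac{|\widehat{dw}(\xi)|^2}{\xi^2}\{\hat{\mathsf k}_a(0)-\hat{\mathsf k}_a(\xi)\}\,d\xi\ge0 .
\]
Cut $[0,T]$ into $r$ equal pieces. On each, freeze $a$ and extend $w_0$ to $\mathbb R$ by its end values. The sum of the resulting nonnegative forms differs from $\cQ_{\mathsf k}(w_0,w_0)$ by at most $CrM^2+\delta_rT$. The first term accounts for pairs separated by a cut. The second accounts for freezing, and $\delta_r\to0$ by \eqref{chain} and the continuity of $a\mapsto(1+|h|)^4\mathsf k_a(h)$ in the supremum norm. Letting $n$ and then $r$ tend to infinity gives $\liminf T^{-1}\cQ_{\mathsf k}(w_0,w_0)\ge0$. These are the two bounds on $\kappa_n$.

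\emph{Linearization.} Let $v_\theta$ be any family such that $v_\theta$ and $\dot v_\theta$ are admissible and $\sup_{|\theta|\le\theta_*}\cE(v_\theta-w_0)=o(T)$. The family $w_\theta$ is one example. By Lemma~\ref{lem1}, for almost every $\theta$,
\[
\frac d{d\theta}S_\theta(v_\theta)=-J_\theta(v_\theta,w_\theta)+\chi S_\theta(\dot v_\theta).
\]
By Lemma~\ref{lem5}, \eqref{small} and \eqref{cont}, the right side is $-\cJ+o(T)+e_\theta$, uniformly over $|\theta|\le\theta_*$. Here the $o(T)$ term is non-random and $E|e_\theta|\preceq T^{1-\eta}$. Moreover,
\[
\sup_{|\theta|\le\theta_*}\frac{|\int_0^\theta e_s\,ds|}{|\theta|+T^{-1/2}}\le\int_{-\theta_*}^{\theta_*}\frac{|e_s|\,ds}{|s|+T^{-1/2}}=o_p(T).
\]
Together with Lemma~\ref{lem2}, this gives, uniformly over $|\theta|\le\theta_*$,
\begin{equation}\label{lin}
S^n_\theta(v_\theta)=S_0(v_0)-\cJ\theta+o_p(T|\theta|+T^{1/2}).
\end{equation}

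\emph{Location of the minimizer.} Smoothing $g$ at scale $\chi$ gives a function within $C\chi^\nu$ of $g$ whose total variation is at most $C\chi^{\nu-1}$. Let $w$ be any $w_\theta$ or $\dot w_\theta$. Then $\|w\|_\infty\le CT\chi$ and $\sum|\bar w_{k+1}-\bar w_k|\le CT$. Summation by parts against the smoothed function gives
\[
\Big|\sum_kg(k/k_n)(\bar w_{k+1}-\bar w_k)\Big|\le CT\chi^\nu .
\]
Hence $E|S_0(w)|\preceq T^{1/2}+T\chi^\nu$ by Lemma~\ref{lem5}. Integrating $|S_0(\dot w)|$ over $\Gamma$ and using \eqref{small}, we obtain
\begin{equation}\label{sup}
\sup_{\gamma\in\Gamma}|S_0(w_\theta)|=o_p(T\theta_*).
\end{equation}

All the $U_\gamma$ are increasing, uniformly bi-Lipschitz functions of $x$. The kernel formula for $J$ therefore gives $J_s(w_\theta,w_s)\ge c_0J_s(w_s,w_s)$ for every $\gamma\in\Gamma$. By Lemmas~\ref{lem1}, \ref{lem2} and~\ref{lem5},
\[
\sup_{\gamma\in\Gamma}S^n_{\theta_*}(w_\theta)\le o_p(T\theta_*)-c_0\int_0^{\theta_*}J_s(w_s,w_s)\,ds<0
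\]
with probability tending to one. The squared distance to a convex cone is a convex function, whose gradient is twice the residual. Consequently, for all $\theta>\theta_*$,
\[
NQ_n(\gamma_0+\chi\theta)-NQ_n(\gamma_0+\chi\theta_*)\ge-2\int_{\theta_*}^\theta S^n_{\theta_*}(w_s)\,ds>0 .
\]
The same argument applies to $\theta<-\theta_*$. Thus, with probability tending to one, $\hat\theta=(\hat\gamma_n-\gamma_0)/\chi$ lies in $[-\theta_*,\theta_*]$ and the derivative in \eqref{score} vanishes there.

\emph{Parts (ii) and (iii).} By \eqref{lin},
\[
I_n^{1/2}(\hat\gamma_n-\gamma_0)=\cJ^{1/2}\hat\theta=\{1+o_p(1)\}\cJ^{-1/2}S_0(w_0)+o_p(1).
\]
By Lemma~\ref{lem5}, $\cJ^{-1/2}S_0(w_0)$ has mean $b_n+o(1)$ and variance $\kappa_n+o(1)$, and is asymptotically normal after standardization. This proves (ii). Integrating \eqref{lin} from $0$ to $\hat\theta$ and using \eqref{score} proves (iii).
\end{proof}

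\begin{lemma}\label{lem1}
For a step function $w$, the map $\theta\mapsto S_\theta(w)$ is Lipschitz, with derivative $-J_\theta(w,w_\theta)$ almost everywhere. As a functional of $W$, $S_\theta(w)$ has Malliavin gradient $w-P_\theta w$. The analogous formula holds for $\int w\,d\cR$ when $w$ has compact support.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem1}]
The value $\uF_\theta(u)$ is the minimum, over chords of $F_\theta$ spanning $u$, of their height at $u$. It is therefore Lipschitz in $\theta$. Where it is differentiable, its derivative equals that of any minimizing chord. We take the chord over the face containing $u$, or the degenerate chord if $R_\theta(u)=0$. This gives $\partial_\theta\uF_\theta(u)=-\int_0^uP_\theta w_\theta$. Since $S_\theta(w)$ is a finite linear combination of values of $R_\theta$, the first claim follows.

The same argument applies to the shifts $W+s\int h$ with $h\in L^2$, for either process. The functional is absolutely continuous along each such line, with derivative $\langle w-Pw,h\rangle$, and $\|w-Pw\|_2\le\|w\|_2$. This identifies the gradient \citep[Chapter~5]{Bog}.
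\end{proof}

We shall use the following standard facts about a Wiener functional $\Xi$ with square integrable gradient:
\begin{equation}\label{gauss}
\Cov\Big(\Xi,\int h\,dW\Big)=E\langle\nabla\Xi,h\rangle,\qquad\|E\nabla\Xi\|_2^2\le\Var\Xi\le E\|\nabla\Xi\|_2^2 .
\end{equation}

\begin{lemma}\label{lem2}
Cut $[0,T]$ at design points into $K\ge1$ segments of length at least one. Let $v_{\gamma,k}$ and $\dot v_{\gamma,k}$ be uniformly admissible and vanish outside the $k$th segment. Then
\[
\sup_{\gamma\in\Gamma,\,|\theta|\le\theta_*}\sum_{k}\{S^n_\theta(v_{\gamma,k})-S_\theta(v_{\gamma,k})\}^2=o_p(T).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem2}]
The difference $V=F^n_\theta-F_\theta$ does not depend on $\theta$. Assumption~\ref{A1}(ii) and the Brownian modulus of continuity give $\|V\|_\infty=O_p(T^{-1+\delta})$ for all $\delta>0$. Also $\|R^n_\theta-R_\theta\|_\infty\le2\|V\|_\infty$.

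Refine the segments, at design points, into blocks of length $\asymp T^{-1/2}$. For $v=v_{\gamma,k}$, let $v^\circ$ be its blockwise mean, so that $\|v-v^\circ\|_\infty\le CT^{-\eta}$. The difference to be bounded is
\[
-\int(R^n_\theta-R_\theta)\,dv^\circ+\int(v-v^\circ)\,dV+\int(v-v^\circ)\,d(\uF_\theta-\uF^n_\theta).
\]
The total variations of the $v^\circ$ sum over $k$ to $O(T^{3/2-\eta})$. The absolute values of the first terms therefore sum to $o_p(T^{1/2})$.

By Assumption~\ref{A1}(i), the second moments of the second terms sum to $O(T^{1-2\eta})$. The same holds for their derivatives in $\gamma$, and integrating these over $\Gamma$ makes the bound uniform.

For the third terms, both minorants lie within $\|W\|_\infty+\|V\|_\infty=O_p(T^{1/2})$ of the minorant of $\int f_\theta$, which has Lipschitz constant $O(T)$. Their oscillations on the two end blocks, and by convexity their total variations there, are thus $O_p(T^{1/2})$. Convexity also shows that their slopes between the end blocks are $O_p(T)$. The slopes are monotone, and $v-v^\circ$ has mean zero on every block. Hence the absolute values of the third terms sum to $T^{-\eta}O_p(T^{1/2}+T^{-1/2}\,T)=o_p(T^{1/2})$.
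\end{proof}

\begin{lemma}\label{lem3}
Let $X_a(h)=W(h)+ah^2/2$. The following hold uniformly over $|\theta|\le\theta_*$.
\begin{enumerate}[(i)]
\item A given interval of length $r$ contains no zero of $R_\theta$ with probability at most $Ce^{-c_0r^3}$. The variables $R_\theta(u)$ and $\int_{D_k}|\uF_\theta'-f_\theta|$ have bounded moments of every order. So does $\sup_{D_k}|\uF'_\theta-f_\theta|$, for cells at distance at least one from the ends. The same bounds hold for $X_{a(u)}$ and for restrictions of these processes to subintervals.
\item Fix $r\ge1$. Outside an event of negligible probability, the minorant and the faces within distance $rL$ of $u$ are unchanged when the process is restricted to the window of radius $(r+1)L$ about $u$.
\item If this window lies in $[0,T]$, the law on it of $h\mapsto F_\theta(u+h)-F_\theta(u)-f_\theta(u)h$ has a density $\mathcal D$ with respect to the law of $X_{a(u)}$, and $\|\mathcal D-1\|_2\preceq T^{-\nu}+|\theta|M$.
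\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem3}]
Assumption~\ref{A2} and admissibility give
\begin{equation}\label{drift}
|f_\theta(u+h)-f_\theta(u)-a(u)h|\le C(1+h^2)(T^{-\nu}+|\theta|M).
\end{equation}
The last factor is $O(T^{-\eta/2})$. Adding up steps of length at most one, we get $c_0h-1\le f_\theta(u+h)-f_\theta(u)\le Ch+1$ for $h\ge0$ and large $n$. Thus
\[
\Phi_u(h):=F_\theta(u+h)-F_\theta(u)-f_\theta(u)h\ \ge\ W(u+h)-W(u)+c_0h^2/2-|h| .
\]
A minimizer of $\Phi_u$ yields a zero of $R_\theta$. Since $\Phi_u(0)=0$, the Gaussian maximal inequality on dyadic ranges of $|h|$ shows that a minimizer lies outside $[-r/2,r/2]$ with probability at most $Ce^{-c_0r^3}$. This proves the first claim.

The ends of the domain are zeros of $R_\theta$. Between any two zeros, $\uF_\theta$ is the minorant of the restriction of $F_\theta$ to that interval, or to any larger one. Looking for zeros at distances between $rL$ and $(r+1)L$ on each side of $u$ proves (ii).

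Next, take the nearest zeros outside $(u-2,u+2)$, or the ends of the domain if they come first. By the first claim, the maximum of $|\Phi_u|$ between them has bounded moments. It also bounds the minorant of $\Phi_u$ there. A convex function bounded by $G$ in absolute value has total variation at most $4G$, and slope at most $2G$ in absolute value at distance one or more from the ends. This gives the moment bounds. Only the two inequalities for the increments of the drift were used, so these arguments also apply to the other processes in (i).

Finally, the Cameron--Martin formula gives $\|\mathcal D-1\|_2^2=\exp(\int\psi^2)-1$, where $\psi$ is the difference of drifts bounded in \eqref{drift}. This proves (iii).
\end{proof}

\begin{lemma}\label{lem4}
The kernels $p$ and $c$ are even and continuous, and decay faster than any power. Also $p>0$ and $\hat p(0)=\hat c(0)=1$. If $\varrho$ is the covariance function of $\cR$, then for some $\kappa_*>0$,
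\[
\kappa_*\{1-\hat p(\xi)\}\le1-2\hat p(\xi)+\hat c(\xi)=\xi^2\hat\varrho(\xi)\le1-\hat p(\xi).
\]
Given the faces that meet a bounded interval, the pieces of $\cR$ over them are independent. Each has the law of a Brownian excursion $e$ of the given length, reweighted by $\exp(-\int e)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem4}]
For Brownian motion on a compact interval, the gaps above the minorant are, given the minorant, independent Brownian excursions. This is the theorem of \citet{G83}, transferred to a compact interval by Doob's transformation as in \citet[Section~2]{BP}. The law of $X$ on $[-r,r]$ has Wiener density proportional to
\[
\exp\Big(\int u\,dX\Big)=\exp\Big(\int u\,d\uX\Big)\exp\Big(-\int(X-\uX)\,du\Big),
\]
where the minorant is taken on $[-r,r]$. This proves the last claim for the restricted process. Localization, as in Lemma~\ref{lem3}, allows $r\to\infty$.

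Localization also gives the decay of $p$, $c$ and $\varrho$. The function $c$ is continuous because $\uX'$ is almost surely continuous at $0$ and has locally bounded moments. The mean number $E\Lambda^{-1}$ of faces per unit length is finite, and $\Lambda$ has unbounded support \citep[Lemma~2.3 and Theorem~2.1]{G11}. Hence $p$ is continuous and positive.

By stationarity, the origin is uniformly placed in its face given $\Lambda$. Thus $EP(u,u')=p(u'-u)$ and $\int p=1$. Put $\varsigma=1-2\hat p+\hat c$. Since $d\cR=dW-(\uX'-u)\,du$, Lemma~\ref{lem1} and \eqref{gauss} give, for compactly supported step functions $w$,
\[
\|w-p*w\|_2^2\le\Var\int w\,d\cR=\frac1{2\pi}\int|\hat w|^2\varsigma\le\langle w,w-p*w\rangle .
\]
Such functions are dense in $L^2$. Therefore $(1-\hat p)^2\le\varsigma\le1-\hat p$, and in particular $\hat c(0)=1$. Approximating a smooth $w$ and integrating by parts gives $\varsigma=\xi^2\hat\varrho$.

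Outside any neighborhood of zero, $1-\hat p$ is bounded below, and so is $\varsigma/(1-\hat p)$. Near zero, $1-\hat p\le C\xi^2$, so it remains to show that $\hat\varrho(0)>0$. By conditional independence, $\Var\int_0^r\cR$ is at least the expected sum, over the faces inside $[0,r]$, of the conditional variances of their areas. By stationarity, this is at least $c_0r$ for large $r$. Hence $\hat\varrho(0)=\lim r^{-1}\Var\int_0^r\cR>0$.
\end{proof}

Call the first and last $\lceil L^2\rceil$ cells \emph{end cells}. Put $\bar o_k(w)=M$ for these, and $\bar o_k(w)=1+\sum_{|j-k|\le L^2}o_j(w)$ for the others. For admissible $w$, we have $\bar o_k\preceq M$, $\sum\bar o_k^2\preceq T$ and $\sum\bar o_k\preceq T$. Since $R_\theta$ vanishes at $0$ and $T$, we can write $S_\theta(w)=\sum\xi_k$ and $J_\theta(w,w')=\sum j_k$, where
\begin{align*}
\xi_k&=\int_{D_k}(w-\bar w_k)\,dR_\theta-(\bar w_{k+1}-\bar w_k)R_\theta(u_k),\qquad\bar w_{k_n+1}:=\bar w_{k_n},\\
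j_k&=\frac12\int_{D_k}\!\int\Delta w\,\Delta w'\,P_\theta(u,u')\,du'\,du .
\end{align*}

\begin{lemma}\label{lem5}
The following hold uniformly over admissible $w,w'$ and $|\theta|\le\theta_*$.
\begin{enumerate}[(i)]
\item For each $r$, $\|\xi_k\|_r\preceq\bar o_k(w)$ and $\|j_k\|_r\preceq\bar o_k(w)\bar o_k(w')$. Up to errors negligible in $L^r$, these variables depend only on the increments of $W$ within distance $CL$ of $D_k$. In particular, $\Var S_\theta(w)\preceq T$ and $\Var J_\theta(w,w')\preceq T^{2-2\eta}$.
\item $EJ_\theta(w,w')=\cQ_p(w,w')+o(T)$.
\item At $\theta=0$, the quantity $E\xi_k+\tau g(k/k_n)(\bar w_{k+1}-\bar w_k)$ is $\preceq M$ for end cells and $\preceq T^{-\nu}\bar o_k(w)$ otherwise. Its sum over $k$ is $o(T^{1/2})$.
\item $\Var S_0(w)=\cQ_{2p-c}(w,w)+o(T)$. If this is at least $c_0T$, the standardized $S_0(w)$ converges in distribution to $N(0,1)$.
\end{enumerate}
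\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem5}]
\emph{Part (i).} Write $dR_\theta=dW-(\uF_\theta'-f_\theta)\,du$. The bound on $\xi_k$ follows from Lemma~\ref{lem3}(i), using the integral bound on end cells and the supremum bound elsewhere. In $j_k$, the contribution from $|u-u'|>L$ is negligible. For the rest, use the Cauchy--Schwarz inequality, the bound
\[
(\Delta w)^2\le2\{w(u)-\bar w_k\}^2+2\{w(u')-\bar w_k\}^2,
\]
and the fact that $P_\theta$ integrates to at most one in each argument. Lemma~\ref{lem3}(ii) and H\"older's inequality give the local versions. These are $O(L)$-dependent, so the two variances are $\preceq\sum\bar o_k^2\preceq T$ and $\preceq M^2T$. Now use \eqref{small}.

\emph{Parts (ii) and (iii).} Away from the end cells, Lemma~\ref{lem3}(ii) and (iii) allow us to compute the mean of a local statistic under $X_{a(u)}$. By the Cauchy--Schwarz inequality, the error is $\preceq T^{-\nu}+|\theta|M$ times the $L^2$ norm of the statistic, plus a negligible term. By Brownian scaling, $X_a$ has constant mean gap $\tau a^{-1/3}$, mean projection kernel $p_a$ and slope covariance $c_a$.

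Applying this comparison to the inner integral in $j_k$, and bounding the end cells directly, gives a total error $\preceq T^{1-\eta/2}+M^2=o(T)$ in (ii). Under $X_a$, the first term of $\xi_k$ has mean zero. This gives the termwise bounds in (iii). Their sum is $\preceq T^{1-\nu}+M$, which is $o(T^{1/2})$ because $\nu>1/2$.

\emph{Part (iv).} Put $Z(w)=\int w\uF_0'$, so that $S_0(w)=\int w\,dW-Z(w)$ up to a constant. By Lemma~\ref{lem1}, $Z(w)$ has gradient $P_0w$. Also $Z(1)=W(T)$ up to a constant. Hence \eqref{gauss} gives
\[
\Cov\Big\{Z(w),\int w\,dW\Big\}=\|w\|_2^2-EJ_0(w,w),\qquad\Cov\{Z(w^2),Z(1)\}=\|w\|_2^2 .
\]
Expand $\Var Z(w)$ by using $2w(u)w(u')=w(u)^2+w(u')^2-(\Delta w)^2$. The terms $\|w\|_2^2$ cancel, leaving the exact identity
\[
\Var S_0(w)=2EJ_0(w,w)-\frac12\iint(\Delta w)^2\Cov\{\uF_0'(u),\uF_0'(u')\}.
\]
By localization, pairs with $|u-u'|>CL$ contribute a negligible amount. Among the remaining pairs, those with $u$ in an end cell contribute $\preceq M^2$. For the others, the comparison above replaces the covariance by $c_{a(u)}(u'-u)$ with error $\preceq T^{-\nu}$. By \eqref{chain}, the total error is $o(T)$. This proves the variance formula.

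For centered $r$-dependent variables whose sum has variance one, the Kolmogorov distance of the sum from $N(0,1)$ is at most $C(r+1)^2$ times the sum of the absolute third moments \citep[Theorem~2.6]{CS}. For the standardized local versions of the $\xi_k$, this bound is $\preceq T^{-3/2}\sum\bar o_k^3\preceq MT^{-1/2}$, which tends to zero by \eqref{small}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Since $g$ is Lipschitz and $x$ is continuous, summation by parts gives $B_n\to B$. Pass to a subsequence on which $\kappa_n\to\kappa\in(0,1]$ and $b_n\to b_\infty\in[-\infty,\infty]$. By Theorem~\ref{thm2}, the likelihood ratio set has limiting coverage $P(|\kappa^{1/2}Z+b_\infty|\le z_*)$.

Along a further subsequence, $\hat\gamma_n$, $\tilde m'$ and $N^*/N$ converge almost surely. By \eqref{chain} and the subadditivity of $\omega_n$, Assumption~\ref{A3} also holds with $N^*$. Theorem~\ref{thm2} therefore applies conditionally on the data. Mark the resulting quantities by a star. From \eqref{chain} and the continuity and decay of the kernels, $I_n^*/I_n\to1$ and $\kappa_n^*\to\kappa$. Summation by parts gives $B_n^*\to B$. Hence $b_n^*\to b_\infty$ in both cases of the theorem.

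If $b_\infty$ is finite, the end points of the percentile interval are
\[
\gamma_0+I_n^{-1/2}\{\kappa^{1/2}(Z_n\pm z_*)+2b_\infty+o_p(1)\}.
\]
Its limiting coverage is $P(|Z+2b_\infty\kappa^{-1/2}|\le z_*)$, which is nominal exactly when $b_\infty=0$. If $b_\infty$ is infinite, both end points lie on the same side of $\gamma_0$ with probability tending to one. The assertions now follow from \eqref{bq}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
We may use the same $\eta$ in \eqref{Kcond} and Assumption~\ref{A3}. Put $v_\theta=\tilde U(\gamma)/d_n$, and let $v_{\theta,k}$ equal $v_\theta$ on the $k$th segment and zero elsewhere. The segments have length $\asymp T/K\ge c_0T^\eta$. The interpolant $w_\theta-v_\theta$ has slope $O(M)$, and
\[
\cE(w_\theta-v_\theta)\le\frac{CK}{Td_n^2}\sum_k(x_{i_k}-x_{i_{k-1}})^2=O(T^{1-\eta}).
\]
Since $v_\theta$ vanishes at the knots, the functions $v_\theta$, $v_{\theta,k}$ and their derivatives in $\gamma$ are admissible. Thus \eqref{lin} and Lemma~\ref{lem2} apply. Also $S^n_\theta(v_{\theta,k})=T^2G_k(\gamma)/(nd_n)$.

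Let $h_k$ be the sum of $\bar o_j(v_{\theta,k})^2+\bar o_j(\dot v_{\theta,k})^2+\bar o_j(w_\theta)^2$ over the cells within distance $CL$ of the $k$th segment. Cutting a function at a knot adds $\preceq M^2$ to these sums. By \eqref{Kcond}, uniformly in $\theta$,
\begin{equation}\label{hk}
\sum_kh_k\preceq T+KM^2\preceq T,\qquad\max_kh_k\preceq M^2T/K,\qquad\sum_kh_k^2\preceq T^{2-\eta}.
\end{equation}

Put $Y_k=S_0(v_{0,k})$. The increments of the cell means of $v_{0,k}$ sum to zero, except for the two end segments, where they sum to $O(M)$. The function $g$ varies by $O(K^{-\nu})$ near a segment. Lemma~\ref{lem5}(iii) therefore gives
\[
\sum_k|EY_k|\preceq K^{-\nu}\sum_kh_k+M\preceq T^{1/2-\eta}.
\]
By Lemma~\ref{lem5}(iv) and \eqref{cont}, $\Var S_0(v_0)=\kappa_n\cJ+o(T)$ and $(\kappa_n\cJ)^{-1/2}S_0(v_0)\to N(0,1)$.

By \eqref{lin}, with probability tending to one, $G$ has a zero with $|\theta|\le\theta_*$. Every such zero equals $S_0(v_0)/\cJ+o_p(T^{-1/2})$. By \eqref{lin} and \eqref{sup}, $\hat\theta=o_p(\theta_*)$, so the zero nearest to $\hat\theta$ is one of them. This proves the limit law of $\check\gamma_n$.

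We now turn to $\hat s$. Up to negligible errors, the $Y_k$ are $1$-dependent, and $\Cov(Y_k,Y_{k+1})\preceq M^2$. Hence $\sum\Var Y_k=\kappa_n\cJ+o(T)$. Splitting $Y_k$ into $O(L)$ sums of independent terms gives $E(Y_k-EY_k)^4\preceq h_k^2$. By \eqref{hk}, Chebyshev's inequality and the bound on the means,
\[
\sum_kY_k^2=\kappa_n\cJ+o_p(T).
\]
By Lemmas~\ref{lem1} and~\ref{lem5}(i), the derivative of $S_\theta(v_{\theta,k})$ has $L^2$ norm $\preceq h_k$. For fixed $r$, the Cauchy--Schwarz inequality and \eqref{hk} then give
\[
E\sup_{|\theta|\le rT^{-1/2}}\sum_k\{S_\theta(v_{\theta,k})-Y_k\}^2\preceq T^{1-\eta}.
\]
With Lemma~\ref{lem2}, this shows that $\{T^2\hat s/(nd_n)\}^2=\kappa_n\cJ+o_p(T)$. The end points of the interval can now be read from \eqref{lin}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1}]
Take $\alpha<H$ close to $H$. Replacing $x_{(n)}$ by $x$ causes a uniform error $O(n^{-\alpha})=o(\ell^H)$. Hence $d_n\asymp\ell^H$, and Assumption~\ref{A3} follows from the H\"older bound. So does \eqref{Kcond} for the stated $K$, its last term being $O(\ell^{2-2H}K^{2-2\alpha})$.

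Put $U=\partial_\gamma\phi(\gamma_0,x)$ and substitute $t'=t+\ell h$ in $I_n[\mathsf k]$. For fixed $h$, the measures $\ell^{-2H}\{U(t+\ell h)-U(t)\}^2dt$ converge weakly to $|h|^{2H}(\partial_\gamma\partial_x\phi)^2d\mu$. Their masses are at most $C|h|^{2H}$. Dominated convergence gives
\[
N^{2H/3-1}I_n[\mathsf k]\to A\int_0^\infty h^{2H}\mathsf k(h)\,dh,\qquad\mathsf k=p,c .
\]
Thus $I_n\sim i_HAN^{1-2H/3}$ and $\kappa_n\to\kappa_H\in(0,1]$.

Up to $O(T^{1-\nu-\alpha})$, $B_n$ is an average, over shifts of the grid, of left-point Riemann--Stieltjes sums for $\int g\,dU$. If $H\ge1/2$, we can take $\alpha+\nu>1$, and these sums converge uniformly to $B$ by the theorem of \citet{Young}. For any $H$, a partition into $j\ge2$ intervals has a point whose removal changes the sum by $O(j^{-\nu-\alpha})$. Removing the points one at a time gives $B_n\preceq1+T^{1-\nu-\alpha}$. For $H<1/2$, it follows that $B_n=o(T^{1/2-H})$, so $b_n\to0$. Now apply Theorems~\ref{thm2} and~\ref{thm4}.
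\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
Lemma~\ref{lem4} and the formula $|h|=\pi^{-1}\int(1-\cos\xi h)\xi^{-2}d\xi$ give $\kappa_{1/2}\,i_{1/2}=\Var\cR(0)$. Direct integration gives $i_{1/2}=E\Lambda/6$. Here $A=\int g^2$, and $B=\int g\,dx$ has the law $N(0,A)$. Applying Theorem~\ref{thm2} conditionally on $x$ and then averaging, we obtain the limit $\chi_1^2$ multiplied by
\[
\kappa_{1/2}+\tau^2/i_{1/2}=6E\cR(0)^2/E\Lambda .
\]
By scaling, it suffices to show that $E\cR(0)^2/E\Lambda=5/6$ when $X$ is replaced by $Y(u)=\sqrt2\,W(u)+u^2$. For $Y$, the excursions $e$ in Lemma~\ref{lem4} are those of $\sqrt2\,W$, again reweighted by $\exp(-\int e)$. Let $\pi_k(l)$ be $l^{-3/2}E\{\exp(-\int e)\int e^k\}$ for an unweighted excursion of length $l$.

Under It\^o's measure with a marked time, the height at that time is distributed according to Lebesgue measure. Given the height, the two sides are independent Brownian motions stopped at zero \citep[Bismut's decomposition, Chapter~XII]{RY}. By the Feynman--Kac formula, each side contributes the factor $\Ai(z+y)/\Ai(z)$ from height $y$. Up to a constant independent of $k$, the Laplace transform of $\pi_k$ is therefore
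\[
\mathsf L_k(z)=\Ai(z)^{-2}\int_0^\infty y^k\Ai(z+y)^2dy .
\]
With $\psi=\Ai'/\Ai$, the Airy equation gives $\psi'=z-\psi^2$ and
\[
\mathsf L_0=\psi^2-z,\qquad\mathsf L_1=(2z^2-2z\psi^2-\psi)/3,\qquad\mathsf L_2'=-2\mathsf L_1-2\psi\mathsf L_2 .
\]

We use the following result of \citet{G89}, in the form given by \citet[Theorems~2.1 and~2.2, Lemma~2.1]{G11} and rescaled to $Y$. The minimizer of $Y(u)-2au$, centered at $a$, is a stationary Markov process in $a$. Its marginal density is proportional to $\mathsf g(v)\mathsf g(-v)$, where $\int e^{zv}\mathsf g(v)dv=1/\Ai(z)$ for imaginary $z$. From $v$, it jumps across a face of length $l$ at a rate proportional to $\pi_0(l)\mathsf g(v+l)/\mathsf g(v)$.

After length biasing, $\Lambda$ has density proportional to $l\pi_0(l)(\mathsf g*\mathsf g)(l)$. Since the origin is uniform in its face, $E\{\cR(0)^2\mid\Lambda\}=\pi_2(\Lambda)/\pi_0(\Lambda)$. Write $[F]=\int_{i\mathbb R}F(z)\Ai(z)^{-2}dz$. Fourier inversion gives
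\[
E\cR(0)^2/E\Lambda=[-\mathsf L_2']/[\mathsf L_0''] .
\]
We integrate by parts, as in \citet{G11} and \citet{Janson}. There are no boundary terms, because $\Ai^{-2}$ decays faster than exponentially on $i\mathbb R$ and the other factors grow at most polynomially. Thus $[F']=2[\psi F]$. Taking $F=1$, $z\psi$ and $\psi^3$ gives
\[
[\psi]=0,\qquad[z\psi^2]=\tfrac13[z^2],\qquad[\psi^4]=\tfrac15[z^2].
\]
Taking $F=\mathsf L_2$ gives $[-\mathsf L_2']=[\mathsf L_1]=\frac49[z^2]$. Taking $F=\mathsf L_0'$ gives $[\mathsf L_0'']=4[z\psi^2]-4[\psi^4]=\frac8{15}[z^2]$. The ratio is $5/6$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm5}]
Put $\Delta=\phi(\gamma_0+N^{-r},x)-\phi(\gamma_0,x)$, extended to $\mathbb R$ by its end values. Let $\Delta_h$ be its convolution with a smooth, compactly supported probability kernel of width $h=N^{-1/(2+2\nu')}$. Choose $\alpha<H$ so that $N^{-r}h^\alpha=o(N^{-1/2})$. Then
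\[
\|\Delta-\Delta_h\|_\infty\le CN^{-r}h^\alpha=o(N^{-1/2}),\qquad\|\Delta_h\|_{C^{1+\nu'}}\le CN^{-r}h^{\alpha-1-\nu'}=o(1).
\]
The function $m_n=m-\Delta_h$ is therefore increasing for large $n$. The Kullback--Leibler divergence between the two laws is at most $N\|\Delta-\Delta_h\|_\infty^2/2$, which tends to zero. Pinsker's inequality completes the proof.
\end{proof}

\end{document}
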